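# Sum-of-Squares Thresholds in High-Dimensional Sparse Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a sum-of-squares relaxation needs to rule out an $s$-sparse single index signal in $d$ dimensions. The design is Gaussian, and the signal has $s\to\infty$ nonzero entries of equal magnitude. The link is known and satisfies a moment condition, which holds for every fixed informative link and for the mixture model of Wang, Yang and Wang. The relaxation has a fixed level $t$ and matches a fixed number of local statistics to the model, at an arbitrary fixed relative accuracy.

Let $I_t$ be the mutual information between the response and one active covariate, given $t-1$ others. Level $t$ succeeds once $nI_t\ge(1+\varepsilon)\log d$. It fails when $nI_t\le(1-\varepsilon)\log d$, provided that $s\le d^{\zeta}$ for a small constant $\zeta>0$. Throughout the range $s\le d^{1/2-\delta}$, it fails when $nI_t\le c\log d$ for a constant $c>0$. For the mixture model, these bounds determine the separation rate of the hierarchy with no logarithmic gap, and they give its exact constant when $s=d^{o(1)}$.

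## 1 Introduction

In a single index model, the response $Y$ depends on $X\sim N(0,I_d)$ only through $X^\top\beta^*$. When $\beta^*$ is $s$-sparse, known efficient methods can need far more samples than exhaustive search. Wang, Yang and Wang [1] exhibit such a gap through the mixture

$$Y=\begin{cases}X^\top\beta^*+\epsilon&\text{with probability }\alpha,\\ \pm X^\top\beta^*+\epsilon&\text{with probability }1-\alpha,\end{cases}\tag{1.1}$$

where the sign is uniform and $\epsilon\sim N(0,\sigma^2)$. Put $\gamma=\|\beta^*\|_2^2/\sigma^2$. For $s=o(d^{1/2-\delta})$, their main theorem shows that polynomially many statistical queries cannot detect the signal when
$$\gamma=o\big(\sqrt{s^2/n}\wedge s/(\alpha^2n)\big).$$
Their upper bound is larger by powers of $\log d$ and $\log n$. The lower bound relies on an oracle that perturbs its answers adversarially, so it does not apply to a semidefinite program run on the actual sample.

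We establish the computational barrier for such programs and locate it more precisely. Write $\bar\gamma=\gamma/(1+\gamma)$. For the level-$t$ tests of §2.2, with $t$ fixed, $s\to\infty$ and $s=d^{o(1)}$, the boundary in (1.1) is

$$\frac{\alpha^2\bar\gamma}{s}+\frac{(2t-1)\bar\gamma^2}{s^2}=\frac{2\log d}{n}.\tag{1.2}$$

For all growing $s\le d^{1/2-\delta}$, this boundary is correct up to a constant factor. Both statements follow from theorems for general links, which also cover signals visible only to Stein identities of order three or more.

The two computational models differ, and our bounds do not imply statistical query bounds. As is usual for sum-of-squares, a lower bound means that the relaxation cannot certify the absence of a signal in null data.

**Related work.** Fan et al. [2] study the oracle model for sparse mixtures and phase retrieval. Damian et al. [3] introduce the generative exponent $k$ of a link. Chen et al. [4] prove a statistical query bound of order $s^k$ for sparse signals and match it up to polylogarithmic factors. Mixed sparse regression also has low-degree lower bounds [5] and a reduction from a variant of planted clique [6].

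The closest sum-of-squares bounds concern other models. For sparse PCA, Ma and Wigderson [7] treat degree four with a polylogarithmic loss, and Potechin and Rajendran [8] treat polynomial degree with a polynomial loss. Diakonikolas et al. [9] treat dense non-Gaussian component analysis, also with a polynomial loss. The last two papers allow the degree to grow, which we do not. None of them gives a threshold with its leading constant.

Our tests follow the local statistics hierarchy of Banks, Mohanty and Raghavendra [10]. One of our constructions adapts the moments of Feige and Krauthgamer [11], and the other is a form of pseudo-calibration [12]. We prove positivity by starting from a true distribution and subsampling the covariates one block at a time. Subsampling of relaxations appears in [13], and repeated subsampling of positive semidefinite matrices in [14]. Conditional mutual informations like $I_t$ also govern information-theoretic support recovery [15].

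**Notation.** All limits have $n,d,s\to\infty$, and "w.h.p." means with probability $1-o(1)$. We write $A[f]=\langle f,Af\rangle$. A scalar in a matrix inequality stands for a multiple of the identity.

## 2 Background

### 2.1 Single Index Model

A *link* is a joint law of $(Y,Z)$ with $Z\sim N(0,1)$. It may depend on $n$. From $n$ independent pairs $(Y_\ell,X_\ell)$ with $X_\ell\sim N(0,I_d)$, we test

$$H_0:\ Y\text{ is independent of }X\qquad\text{versus}\qquad H_1:\ Y\text{ follows the link given }Z=X^\top v^*/\sqrt s .$$

Here $v^*\in\{-1,0,1\}^d$ is unknown and has $s$ nonzero entries. The law of $Y$ is the same under both hypotheses. Norms $\|\cdot\|_p$ of random variables refer to $H_0$.

Let $h_k$ be the orthonormal Hermite polynomials. Following [3], put $c_k(y)=\mathbb E[h_k(Z)\mid Y=y]$ and $\lambda_k=\|c_k\|_2\le1$ for $k\ge1$.

**Assumption 2.1.** There are constants $J$ and $K$ such that $\Delta=\max_{k\le J}\lambda_ks^{-k/2}$ is positive, $\|c_k\|_8\le K\lambda_k$ for $k\le J$, and $\sum_{k>J}(b/s)^{k/2}\|c_k\|_8=o(\Delta)$ for every fixed $b$.

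Gaussian hypercontractivity gives $\|c_k\|_8\le\|h_k\|_8\le7^{k/2}$. So the assumption holds for every fixed link in which $Y$ depends on $Z$, with $J$ the generative exponent $\min\{k:\lambda_k>0\}$.

In (1.1), let $\tilde y$ be the standardized response. Then $c_k(y)=\bar\gamma^{k/2}h_k(\tilde y)$ for even $k$, and $c_k(y)=\alpha\bar\gamma^{k/2}h_k(\tilde y)$ for odd $k$. The assumption therefore holds with $J=2$ for all sequences $\alpha\in[0,1]$ and $\gamma>0$. All constants below may depend on $J$ and $K$.

Take $v^*_1=\dots=v^*_s=1$. For $i<s$, the likelihood ratio of the response and the first $i$ coordinates is the positive function

$$\rho_i(y,x)=1+\sum_{k\ge1}(i/s)^{k/2}c_k(y)\,h_k\big((x_1+\dots+x_i)/\sqrt i\big),\qquad\rho_0=1 .$$

For fixed $i$, Assumption 2.1 gives $\|\rho_i-1\|_8=O(\Delta)=o(1)$. Let $I_t$ be the mutual information under $H_1$ between $Y$ and coordinate $t$, given coordinates $1,\dots,t-1$. It is nondecreasing in $t$, because the coordinates are independent and exchangeable. Since $(1+z)\log(1+z)=z+z^2/2+O(|z|^3)$ for $z\ge-1$,

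$$I_t=\mathbb E_0[\rho_t\log\rho_t-\rho_{t-1}\log\rho_{t-1}]=\frac{1+o(1)}2\sum_{k\le J}\lambda_k^2\,\frac{t^k-(t-1)^k}{s^k}\asymp\Delta^2.\tag{2.1}$$

### 2.2 Sum-of-Squares Tests

Encode a candidate signal by variables $w_j$, $j\in\{\pm1,\dots,\pm d\}$, with $v_j=w_j-w_{-j}$. Set $X_{\ell,-j}=-X_{\ell,j}$.

**Definition 2.2.** A *level-$t$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $w$ of degree at most $t$ with the following properties.

1. It satisfies $\tilde{\mathbb E}1=1$, and it vanishes on multiples of $w_j^2-w_j$, $w_jw_{-j}$ and $\sum_jw_j-s$.
2. It satisfies $\tilde{\mathbb E}[gF^2]\ge0$ whenever $g$ is a product of $i$ factors of the form $w_j$ or $1-w_j$, and $i+2\deg F\le t$.

These conditions form a semidefinite program of size $d^{O(t)}$. They include both the sum-of-squares and the Sherali–Adams constraints of degree $t$.

A *query* is a function $q(y,x_1,\dots,x_t)$ with $\|q\|_4<\infty$. It defines a statistic and a target,

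$$S_q(w)=\frac{(s-t)!}{s!}\sum_{j_1,\dots,j_t\text{ distinct}}w_{j_1}\cdots w_{j_t}\,\frac1n\sum_{\ell}q(Y_\ell,X_{\ell,j_1},\dots,X_{\ell,j_t}),\qquad\bar q=\frac1n\sum_\ell\mathbb E_0[q\rho_t\mid Y=Y_\ell].$$

Under $H_1$, the target is the mean of $S_q$ at the true signal, given the responses. For example, $q=\psi(y)\{x_1^2-1+(s-1)x_1x_2\}$ gives the second-order Stein statistic of [1], before truncation.

**Definition 2.3.** A *level-$t$ test* consists of a bounded number of queries $q$ with tolerances $\tau_q$, all of which may depend on $n,d,s$ and the link. It rejects $H_0$ if some level-$t$ pseudo-expectation satisfies $|\tilde{\mathbb E}S_q-\bar q|\le\tau_q$ for all its queries. The test is *admissible* if, for some constant $\xi>0$,

$$\tau_q\ge\xi e_q,\qquad\text{where } e_q=\|q\|_4(\Delta+n^{-1/2}).$$

The means of $q$ under the two hypotheses differ by $O(\|q\|_4\Delta)$. Admissibility thus permits any fixed relative accuracy on this scale. A test is *asymptotically powerful* if both error probabilities tend to zero.

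## 3 Main Results

### 3.1 Lower Bounds

The first theorem gives the exact threshold for sufficiently sparse signals.

**Theorem 3.1.** Suppose Assumption 2.1 holds, and fix $t\ge1$ and $\varepsilon\in(0,1)$. There is $\zeta>0$ such that, if

$$s\le d^\zeta\qquad\text{and}\qquad nI_t\le(1-\varepsilon)\log d,$$

then the type-I error of every admissible level-$t$ test tends to one. This remains true for tolerances as small as $\tau_q=d^{-\zeta}\|q\|_4/\sqrt n$.

*Proof.* The argument is in §B.2. □

The second covers sparsities up to the limit considered in [1].

**Theorem 3.2.** Suppose Assumption 2.1 holds, and fix $t\ge1$ and $\delta\in(0,1/2)$. There is $c>0$, independent of $\xi$, such that, if

$$s\le d^{1/2-\delta}\qquad\text{and}\qquad nI_t\le c\log d,$$

then the type-I error of every admissible level-$t$ test tends to one.

*Proof.* The argument is in §B.3. □

### 3.2 Separation Rates

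Combining these theorems with (2.1) and Theorem A.1 gives the following.

**Corollary 3.3.** Fix $t$ and consider admissible level-$t$ tests. The following thresholds hold within a factor $1+o(1)$ when $s=d^{o(1)}$, and within a constant factor when $s\le d^{1/2-\delta}$.

1. For a fixed link with generative exponent $k$, the sample size needed for an asymptotically powerful test is
$$\frac{2s^k\log d}{\lambda_k^2\,\{t^k-(t-1)^k\}}.$$
2. For the mixture (1.1), the boundary is (1.2).

In particular, the separation rate in (1.1) is

$$\sqrt{\frac{s^2\log d}{n}}\ \bigwedge\ \frac{s\log d}{\alpha^2n},$$

whenever this quantity tends to zero. For $k\ge2$ and $s=d^{o(1)}$, each level needs strictly fewer samples than the preceding one. The exact constant for a general polynomial sparsity remains open.

## A Upper Bound

The matching test uses one query, the conditional log-likelihood ratio $q=\log(\rho_t/\rho_{t-1})$, where $\rho_{t-1}$ is evaluated at $x_1,\dots,x_{t-1}$.

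**Theorem A.1.** Suppose Assumption 2.1 holds, and fix $t\ge1$ and $\varepsilon>0$. If $nI_t\ge(1+\varepsilon)\log d$, then the level-$t$ test with this query and $\tau_q=\varepsilon I_t/(2+2\varepsilon)$ is admissible and asymptotically powerful.

*Proof.* The argument is in §B.4. □

## B Proof of Main Results

### B.1 Common Setup for the Lower Bounds

**Blocks.** We work under $H_0$, where the columns of the design are independent with law $\pi=N(0,I_n)$. Form $s$ disjoint blocks, each with $m=\lfloor d/s\rfloor-1$ ordinary coordinates and one reserved coordinate $\perp$. A *configuration* $x$ selects one coordinate, with positive sign, from each block. We identify ordinary coordinates with their columns.

Let $V_r$ consist of the functions $F=\sum_{|S|\le r}F_S(x_S)$, where $S$ ranges over sets of blocks and $F_S$ vanishes if any argument is $\perp$. The coefficients $F_S$ are unique. A polynomial of degree $r$ in $w$ restricts to an element of $V_r$. Hence any normalized linear functional on $V_t$ satisfies condition 1 of Definition 2.2.

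**Stages.** We generate the ordinary columns in two steps. First give each block a *pool* of $M=\lceil d^A\rceil$ independent columns, where $A$ is a large constant. Then, for $a=1,\dots,s$ in turn, draw $m$ points from pool $a$ with replacement.

At *stage* $b$, the first $b$ blocks have been sampled. Let $\nu_a$ be the uniform measure on the current points of block $a$, and let $\nu$ be the product of these measures. W.h.p. no draw is repeated. Conditionally on this event, the final columns have the null law.

**Kernel forms.** Symmetric kernels $K_{S,S'}(x_{S\cup S'})$, with $|S|,|S'|\le r$, define the form

$$K^\nu[F]=\sum_{S,S'}\int K_{S,S'}F_SF_{S'}\,d\nu .$$

We regard it as an operator for the squared norm $\sum_S\int F_S^2\,d\nu$. Its norm is at most $(s+1)^r\sup|K|$. Write $F=(f,g)$, where $g$ collects the coefficients that involve block $a$. Then

$$K^\nu[f,g]=K_0[f]+\int\big(2\langle B(x)f,g(x)\rangle+D(x)[g(x)]\big)\,d\nu_a(x),\tag{B.1}$$

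where $K_0,B,D$ do not depend on $\nu_a$.

**Lemma B.1.** Suppose $K^\nu\succeq-\kappa_0$, $\sup_x\|B(x)\|^2\le H_1$, and $\|\int B^\top B\,d\nu_a\|\le H_2$, with $H_2\ge1$. Let $\kappa\in(0,1)$. After $\nu_a$ is replaced by the empirical measure of $m$ draws from it, the form is $\succeq-\kappa_0-\kappa$, except with probability $\dim(f)\exp\{-m\kappa^4/(3H_1H_2)\}$.

**Lemma B.2.** Given $r\ge1$ and $A'$, there is $p$ such that the following holds for large $M$. Suppose $(s+1)^r\le M^{1/100}$, every kernel has $L^p(\pi)$ norm at most $M^{1/200}$, and $K^\pi$ is nonnegative on bounded coefficients. Then $K^\nu\succeq-M^{-1/10}$ at stage $0$, except with probability $M^{-A'}$.

These lemmas are proved in §C.1 and §C.2.

**The reserved coordinate.** We give $\perp$ a mass $\eta\le1/2$, and put $\theta=1-\eta$ and $u=\eta/\theta$. Let $F'_S=\theta^{|S|}F_S$. Let $\partial_U$ retain only the coefficients with $S\supseteq U$. If $\mathcal B$ is a kernel form with kernels $R(x_{S\cup S'})$, then expanding $\theta^{-|S\cap S'|}=(1+u)^{|S\cap S'|}$ gives

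$$\sum_{S,S'}\theta^{|S\cup S'|}\int R\,F_SF_{S'}\,d\nu=\sum_Uu^{|U|}\mathcal B[\partial_UF'].\tag{B.2}$$

Also, $F'_S=\sum_{U\supseteq S}(-1)^{|U\setminus S|}\partial_UF'$. So for $F\in V_t$ and any positive semidefinite form $\mathcal B'$,

$$\sum_U\mathcal B'[\partial_UF']\ge(s+1)^{-2t}\sum_S\mathcal B'[F'_S].\tag{B.3}$$

**The statistics.** For an ordered $t$-tuple $S$ of distinct blocks, put $G(x_S)=n^{-1}\sum_\ell q(Y_\ell,x_{S,\ell})-\bar q$, reading $\perp$ as the reserved column. Then $S_q-\bar q$ is the average of $G$ over $S$. It therefore suffices to bound the mean of $|\tilde{\mathbb E}G|$ for each $S$, on a common event of probability $1-o(1)$.

For $E\subseteq S$, let $L_E=\prod_\ell\rho_{|E|}(Y_\ell,x_{E,\ell})$. Under the law with density $L_E$, the variable $G$ averages $n$ independent terms with mean $O(\|q\|_4\Delta)$ and variance $O(\|q\|_4^2)$. Under $H_0$, these terms have $L^{8/3}$ norm $O(\|q\|_4)$ by Hölder's inequality. Consequently,

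$$\mathbb E_0[G^2L_E]=O(e_q^2),\qquad\|G\|_{8/3}=O(e_q).\tag{B.4}$$

### B.2 Proof of Theorem 3.1

Let $P$ be the law of the $s$ active columns under $H_1$, given the responses. Its marginal densities are the functions $L_S$. The constant $\zeta$ is chosen last, small enough for every step below.

**Lemma B.3.** There is $a_0>0$, independent of small $\zeta$, such that w.h.p. over the responses there is an event $\mathcal E$ with $P(\mathcal E)\ge1-d^{-a_0}$ and the following property. The marginal densities $R(x_S)$ of $P(\cdot\mid\mathcal E)$ satisfy, almost everywhere,

$$R(x_S,x_a)\le H\,R(x_S)\quad\text{for }|S|<t,\qquad H=d^{1-3\varepsilon/8}.$$

The proof is in §C.3. Fix such responses. For ordinary points $x_S$ with $|S|\le t$, define

$$\tilde{\mathbb E}\,\mathbb 1\{x_S\text{ is selected}\}=(\theta/m)^{|S|}R(x_S).$$

These indicators form a basis of $V_t$, so this defines a normalized functional. Set $\kappa=d^{-\varepsilon/40}$, $\eta=\kappa^{1/(4t)}$ and $s_0=2(s+1)^t$.

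Since $m/H\ge d^{\varepsilon/4}$, Chernoff's inequality and a union bound give, w.h.p.,

$$\Big|\int R(x_S,x_a)\,d\nu_a-R(x_S)\Big|\le\kappa R(x_S)\tag{B.5}$$

at every stage, for all pool points $x_S$ with $|S|<t$ and all $a\notin S$.

**Positivity.** Fix pool points $x_C$ with $R(x_C)>0$, and let $|C|+2r\le t$. Let $\mathcal B$ be the kernel form of $R(x_C,\cdot)$ on the other blocks, and put $\|F\|_R^2=\sum_S\mathcal B[F_S]$.

Rescaling $F_S$ by $R(x_C,x_S)^{1/2}$ turns $\|\cdot\|_R$ into the standard norm. The rescaled kernels are bounded by $d^t$, with $0/0=0$. The form is nonnegative under $\pi$, because it is a multiple of a conditional second moment. Lemma B.2 therefore applies at stage $0$.

By Cauchy–Schwarz and (B.5), each $(S,S')$ block of the rescaled form has norm at most $2$. So the whole form has norm at most $s_0$ at every stage. The same argument with one more point $x$ fixed, together with $R(x_C,x,x_{S'})\le HR(x_C,x_{S'})$, gives $\|B(x)\|^2\le s_0^2H$.

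Apply Lemma B.1 to each block in turn. Its exponent is $m\kappa^4/(3s_0^4H)\ge d^{\varepsilon/10}$, which permits a union bound over $x_C$. Thus w.h.p., at the last stage,

$$\mathcal B[F]\ge-(s+1)\kappa\|F\|_R^2\quad\text{for all }x_C\text{ and }F.\tag{B.6}$$

Now let $g$ indicate that $x_C$ is selected and that the blocks in a further set $C'$ select $\perp$. Let $F\in V_r$ depend on the remaining blocks, with $|C|+|C'|+2r\le t$. Inclusion–exclusion and (B.5) give

$$\tilde{\mathbb E}[gF^2]=(\theta/m)^{|C|}\sum_{S,S'}\theta^{|S\cup S'|}\int\big(\eta^{|C'|}+O(\kappa)\big)R(x_C,x_{S\cup S'})F_SF_{S'}\,d\nu .$$

Use (B.2), and then (B.3) with $\mathcal B'=\mathcal B+(s+1)\kappa\|\cdot\|_R^2$. The sum is at least
$$\big\{\eta^{2t}s_0^{-2}-O(\kappa s_0^2)\big\}\|F'\|_R^2 .$$
This is nonnegative, since $\eta^{2t}=\kappa^{1/2}$ and $\zeta$ is small. If $R(x_C)=0$, the sum vanishes. Every multiplier in Definition 2.2 is a nonnegative combination of such indicators $g$, so condition 2 holds.

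**Matching the statistics.** Split $\tilde{\mathbb E}G$ according to the set $E\subseteq S$ of blocks that select ordinary points. If $E\ne S$, the weight relative to $\nu$ is $O(\eta)L_E$. By (B.4), these terms have mean absolute value $O(\eta e_q)$.

The remaining term is $\theta^t\int GR\,d\nu$. Since $\mathbb E_PG=0$, its mean given the responses is $O(d^{-a_0/2})(\mathbb E_PG^2)^{1/2}$. By the Hoeffding decomposition, Cauchy–Schwarz and $R(x_E)\le H^{|E|}$, its conditional variance is at most
$$2\sum_{\emptyset\ne E\subseteq S}(H/m)^{|E|}\,\mathbb E_PG^2 .$$

Hence $|\tilde{\mathbb E}G|$ has mean $O(d^{-a_1}e_q)$, for some $a_1>0$ independent of $\zeta$. By (2.1), $e_q=O(\|q\|_4\sqrt{\log d/n})$. Markov's inequality with $\zeta<a_1$ shows that w.h.p. all constraints of the test are met. □

### B.3 Proof of Theorem 3.2

The preceding argument loses a factor $s^{O(t)}$. To avoid this loss, we correct the moments and control them one degree at a time.

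Fix a small constant $\eta$. We first replace the link by one with a bounded density.

**Lemma B.4.** There are a constant $\Lambda=\Lambda(\eta)$ and densities $\tilde\rho(y,\cdot)$ with respect to $N(0,1)$, with values in $[1/\Lambda,\Lambda]$, whose marginal ratios satisfy

$$\|\tilde\rho_t-\rho_t\|_2=O(\eta\Delta),\qquad\|\tilde\rho_i-1\|_8=O(\Delta),\qquad\mathbb E_0\tilde\rho_i^{\,p}\le1+O(\Delta^2)$$

for every fixed $i$ and real $p$. For large $n$, the implied constants do not depend on $\eta$.

The proof is in §C.4. In this subsection and §§C.5–C.7, $P$ and $L_S$ are built from $\tilde\rho$. The bound (B.4) still holds, for the same reason.

Put $T=2t+t(t+\lceil8/\delta\rceil+2)$. We choose $\varepsilon>0$ small in terms of $t$ and $\delta$, then $A$ large, and then $c$ small. None of these choices depends on $\eta$. The symbol $\lesssim$ hides a factor $d^{O(\varepsilon)}$, where the constant in the exponent depends only on $t$ and $\delta$. Note that $s/m\le2d^{-2\delta}$.

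Let $L^{=S}=\sum_{E\subseteq S}(-1)^{|S\setminus E|}L_E$, set to zero if an argument is $\perp$. At each stage, define the signed measure

$$\mu=\Big(\sum_{|S|\le T}L^{=S}\Big)\prod_a\bar\nu_a,\qquad\bar\nu_a=\theta\nu_a+\eta\delta_\perp .$$

A *pinning* $x_C$ of *depth* $|C|$ replaces $\bar\nu_a$, for each $a\in C$, by a unit mass at a pool point or at $\perp$. Let $R(x_C)$ be the total mass of the pinned measure. Let $L(x_C)$ be the marginal density of the entries of $x_C$ other than $\perp$.

For a given stage and pinning, write $\langle F,F\rangle_\mu=\int F^2d\mu$ and $\|F\|^2=\sum_S\int F_S^2\,d\bar\nu$. Suppose $\langle\cdot,\cdot\rangle_\mu$ is positive definite on $V_{r-1}$. For $F$ homogeneous of degree $r$, define

$$Q_r[F]=\min_{F^-\in V_{r-1}}\langle F+F^-,F+F^-\rangle_\mu,\qquad Q_0=R(x_C).$$

Let $N_rF$ be the degree-$(r-1)$ coefficient of the $\mu$-projection of $F$ onto $V_{r-1}$. The form is positive definite on $V_r$ exactly when $Q_r\succ0$. We write $Q_r(x)$ and $N_r(x)$ when one more block is pinned to $x$.

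**Lemma B.5.** W.h.p., at every stage and for every pinning of depth at most $T$,
$$d^{-\varepsilon}\le L(x_C)\le d^\varepsilon,\qquad|R(x_C)-L(x_C)|\le d^{-\delta/2}.$$
Moreover, at stage $0$ we have $d^{-2\varepsilon}\preceq Q_r\preceq d^{2\varepsilon}$ for all $r\le t$ and all depths at most $T-2t$.

**Lemma B.6.** Fix a stage and $\Gamma\lesssim1$. Suppose $\Gamma^{-1}\preceq Q_j\preceq\Gamma$ for all $j<r$, up to depth $T'$. Then $\|N_r\|\lesssim\sqrt s$ up to depth $T'-r$, and $\|Q_r\|\lesssim s$ up to depth $T'-r-1$.

**Lemma B.7.** Fix a pinning, a degree $1\le r\le t$, a sign $\chi\in\{1,-1\}$, and numbers satisfying
$$1\le\Gamma\lesssim1,\qquad\Xi\lesssim s,\qquad1\lesssim\tau\lesssim s,\qquad\tau\ge d^{-\delta/4}\Xi,\qquad|\omega|\lesssim\tau .$$
Assume $\omega\le\eta/(4\Gamma)$ if $\chi=1$, and $\omega\ge2\Gamma$ if $\chi=-1$. Consider the following two conditions.

1. At every stage and for every additional pin $x$, we have $\Gamma^{-1}\preceq Q_j(x)\preceq\Gamma$ for $j<r$, $\|N_r(x)\|\lesssim\sqrt s$ and $\|Q_r(x)\|\le\Xi$.
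2. At stage $0$, we have $\chi(Q_r-\omega)\succeq\tau$.

Outside an event of probability $d^{O(1)}e^{-\log^2d}$, these conditions imply $\chi(Q_r-\omega)\succeq-2r\tau$ at every stage.

The proofs are in §§C.5–C.7.

**Positivity.** We show by induction on $r\le t$ that $\Gamma^{-1}\preceq Q_j\preceq\Gamma$ for $j\le r$ at all stages, where $d^{2\varepsilon}\le\Gamma=O_\eta(d^{2\varepsilon})$. The permitted depth starts at $T-2t$ and decreases by at most $t+\lceil8/\delta\rceil+2$ per degree. There are only $d^{O(1)}$ pinnings, so Lemma B.7 applies to all of them at once.

Lemma B.5 gives the case $r=0$. For the inductive step, Lemma B.6 supplies the bound on $N_r$ and a first bound $\|Q_r\|\le\Xi\lesssim s$.

Apply Lemma B.7 with $\tau=\max(\Gamma,d^{-\delta/4}\Xi)$, once with $(\chi,\omega)=(1,-\tau)$ and once with $(\chi,\omega)=(-1,2\tau)$. At the cost of one unit of depth, this replaces $\Xi$ by $(2r+2)\tau$. After $\lceil8/\delta\rceil$ rounds, $\Xi\le(2r+2)\Gamma$.

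Apply the lemma once more with $\chi=1$, $\omega=\eta/(4\Gamma)$ and $\tau=\omega/(4r)$. This gives $Q_r\succeq\eta/(8\Gamma)$ and completes the induction.

At the last stage, with nothing pinned, $\mu$ is therefore positive definite on $V_t$. Put $\tilde{\mathbb E}F=\int F\,d\mu/R(\emptyset)$, where $R(\emptyset)=1+o(1)$. The multipliers in Definition 2.2 satisfy $gF^2=(gF)^2$ on configurations, so $\tilde{\mathbb E}$ is a level-$t$ pseudo-expectation.

**Matching the statistics.** We have $\int G\,d\mu=\int G(x_S)R(x_S)\,d\bar\nu$. By Lemma B.5 and (B.4), replacing $R$ by $L$ costs $o(e_q)$ in mean. The terms containing $\perp$ cost $O(\eta e_q)$.

The remaining term is $\theta^t\int GL_S\,d\nu$. Its mean given the responses has $L^1$ norm at most $\|q\|_2\|\tilde\rho_t-\rho_t\|_2=O(\eta e_q)$. By (B.4) and (C.2), its fluctuation around this mean has $L^2$ norm $O(m^{-1/2})\|G\|_{8/3}\|L_S\|_8=o(e_q)$.

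By Markov's inequality, the test accepts $H_0$ with probability at most $O(\eta/\xi)+o(1)$. Since $c$ does not depend on $\eta$, we may let $\eta\to0$. □

### B.4 Proof of Theorem A.1

The ratio $\rho_i$ is a conditional average of Gaussian likelihood ratios. By Jensen's inequality, $(\log\rho_i)^-=O(1+\|x\|^2+\mathbb E[Z^2\mid Y=y])$, which is bounded in $L^8$. Since $|\log\rho|\le2|\rho-1|\{1+(\log\rho)^-\}$, we get $\|q\|_4=O(\Delta)$. By (2.1), the test is admissible.

We also have $\mathbb E_0[q\rho_t]=I_t$ and $\mathbb E_0[q^2\rho_t]=O(I_t)$. As $nI_t\to\infty$, Chebyshev's inequality gives $\bar q/I_t\to1$ in probability under both hypotheses. Under $H_1$, it also gives $(S_q-\bar q)/I_t\to0$ at the true signal. So the type-II error tends to zero.

Now assume $H_0$, and fix an integer $b\ge t$. Define the *score* of a sequence $j_1,\dots,j_b$ as
$$\sum_{i=t}^b\sum_\ell q(Y_\ell,X_{\ell,j_{i-t+1}},\dots,X_{\ell,j_i}).$$
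If the $|j_i|$ are distinct, the exponential of the score has mean one, by integrating out the columns from last to first. Hence w.h.p. all such sequences have score at most $(b+1)\log(2d)$. The case $b=t$ bounds every single window by $(t+1)\log(2d)$.

Any level-$t$ pseudo-expectation defines a symmetric probability law
$$\frac{(s-t)!}{s!}\,\tilde{\mathbb E}[w_{j_1}\cdots w_{j_t}]$$
on tuples with distinct $|j_i|$. Since $\tilde{\mathbb E}[w_{j_1}\cdots w_{j_{t-1}}(1-w_j)]\ge0$, each value of the last entry has conditional probability at most $1/(s-t+1)$.

Generate a sequence of length $b$ by drawing its first window from this law and then using this conditional law repeatedly. Every window has the same law, so the expected score is $(b-t+1)\,n\,\tilde{\mathbb E}S_q$. A coordinate repeats with probability at most $2b^2/(s-t+1)=o(1)$. Therefore

$$n\,\tilde{\mathbb E}S_q\le\Big(\frac{b+1}{b-t+1}+o(1)\Big)\log d .$$

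For large fixed $b$, this is below $(1+\varepsilon/4)\log d$. W.h.p., $n(\bar q-\tau_q)\ge(1+\varepsilon/3)\log d$. No pseudo-expectation is then feasible, so the type-I error tends to zero. □

## C Proof of Lemmas

We use two facts from [16]. Let $X_j$ be independent symmetric $N\times N$ matrices with mean zero and norm at most $b$, and put $\Sigma=\sum_j\mathbb EX_j^2$. The matrix Bernstein inequality states that
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_jX_j\Big)\ge y\Big\}\le N\exp\Big(-\frac{y^2}{2\|\Sigma\|+2by/3}\Big).$$
If $b\le1$, then Lieb's theorem and $e^z\le1+z+z^2$ give, for any fixed symmetric $\Theta$,

$$\mathbb E\operatorname{tr}\exp\Big(\Theta+\sum_jX_j\Big)\le\operatorname{tr}\exp(\Theta+\Sigma).\tag{C.1}$$

### C.1 Proof of Lemma B.1

By (B.1), $D(x)+\kappa_0\succeq0$. Put $X(x)=B(x)^\top(D(x)+\kappa_0+\kappa)^{-1}B(x)$. Taking a Schur complement gives $K_0+\kappa_0\succeq\int X\,d\nu_a$. The conclusion follows if the empirical mean of $X$ is $\preceq\int X\,d\nu_a+\kappa$. Since $0\preceq X\preceq H_1/\kappa$ and $\|\int X^2d\nu_a\|\le H_1H_2/\kappa^2$, matrix Bernstein gives the stated probability. □

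### C.2 Proof of Lemma B.2

Replace the kernels by their conditional expectations on refining finite partitions of $\mathbb R^n$ that generate the Borel sets. This preserves the $L^p$ bounds and nonnegativity on step functions. The kernels converge almost everywhere, so it suffices to prove the claim uniformly for step kernels.

Extend each pool to an infinite independent sequence. Let $\nu^{(i)}$ use its first $M_i=M^{3^i}$ points.

We first show that $\liminf_i\lambda_{\min}(K^{\nu^{(i)}})\ge0$ almost surely. Reweight the points so that each cell has its $\pi$-mass. This changes the form by $o(1)$ in norm as $i\to\infty$. Now choose an independent uniform representative from every cell of every block. Evaluating $F$ at these representatives produces step coefficients. The reweighted form is the mean of $K^\pi$ at these coefficients, so it is nonnegative.

Next we pass from $M_{i+1}$ points to $M_i$. By Markov's inequality, all kernel values on the first $M_{i+1}$ points are at most $M_i^{1/100}$ in absolute value, except with probability $M_i^{6r+1-p/200}$. On this event, Lemma B.1 applies with $H_1=H_2=M_i^{1/25}$ and $\kappa=M_i^{-1/5}$. Its exponent is $M_i^{3/25}/3$.

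Draws with replacement contain no repeat with probability at least $1/2$. So sampling without replacement at most doubles the failure probability. The total loss is $s\sum_iM_i^{-1/5}<M^{-1/10}$. For large $p$, the failure probabilities sum to at most $M^{-A'}$. □

### C.3 Proof of Lemma B.3

For $|y|\le1/2$ and $z>0$, we have $z^{1+y}\le z+yz\log z+O(y^2)(z-1)^2$. Also, $n\Delta^2=O(\log d)$. So for $|S|=i\le t$, averaging over the responses,

$$\mathbb E_PL_S^y\le\exp\{yn(I_1+\dots+I_i)+O(y^2)\log d\}.$$

Take $y$ to be a small constant of either sign. Then $\log L_S$ lies within $(\varepsilon/4)\log d$ of $n(I_1+\dots+I_i)$, except with probability $d^{-a}$ for a constant $a>0$.

Let $\mathcal E_0$ be the event that $L_{S'}\le d^{1-\varepsilon/2}L_S$ whenever $S'$ adds one block to $S$ and $|S'|\le t$. Since $nI_i\le nI_t\le(1-\varepsilon)\log d$, a union bound and Markov's inequality give $P(\mathcal E_0)\ge1-d^{-a/2}$, w.h.p. over the responses.

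Obtain $\mathcal E_{j+1}$ from $\mathcal E_j$ by deleting every point for which $P(\mathcal E_j\mid x_S)<d^{-\varepsilon/8}$ for some $|S|\le t$. Let $\mathcal E=\bigcap_j\mathcal E_j$. A given value of $x_S$ removes mass only the first time it triggers a deletion. The total mass removed is therefore at most $(s+1)^td^{-\varepsilon/8}$.

Almost everywhere, $P(\mathcal E\mid x_S)$ is either zero or at least $d^{-\varepsilon/8}$. Since $R(x_S)=L_SP(\mathcal E\mid x_S)/P(\mathcal E)$, the ratio bound follows. □

### C.4 Proof of Lemma B.4

Write $\mathbf c=(c_1,\dots,c_J)$. Choose bounded functions $\mathbf b=(b_1,\dots,b_J)$ with Gaussian mean zero and $\mathbb E[b_ih_k]=\mathbb 1\{i=k\}$ for $k\le J$. Suitable polynomials restricted to $[-1,1]$ have this property. Choose $r_0>0$ with $r_0\sup|\mathbf b|\le1/2$.

Consider the vectors $(\mathbb Eh_k)_{k\le J}$ of norm at most $\eta^{-2}$ that arise from probability laws. By truncation and smoothing, each is a limit of vectors arising from bounded densities with respect to $N(0,1)$. By total boundedness, a fixed finite family of bounded densities approximates them all within $\eta r_0$. Define $\tilde\rho(y,\cdot)$ as follows.

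- If $|\mathbf c(y)|>\eta^{-2}$, set $\tilde\rho=1$.
- If $|\mathbf c(y)|\le r_0$, set $\tilde\rho=1+(1-\eta)\,\mathbf c\cdot\mathbf b$.
- Otherwise, take the first density $p_0$ in the family whose vector $\mathbf c'$ is within $\eta r_0$ of $\mathbf c(y)$. Set $\tilde\rho=(1-\eta)p_0+\eta+(1-\eta)(\mathbf c-\mathbf c')\cdot\mathbf b$.

These densities are uniformly bounded and at least $\eta/2$. Their first $J$ Hermite coefficients are $(1-\eta)c_k\mathbb 1\{|\mathbf c|\le\eta^{-2}\}$. Since $\mathbb P(|\mathbf c|>\eta^{-2})\le J\eta^4$, Assumption 2.1 shows that these differ from $c_k$ by $O(\eta\lambda_k)$ in $L^2$.

In all three cases, $|\tilde\rho-1|=O_\eta(|\mathbf c|)$. So the orders above $J$ contribute $O_\eta(s^{-(J+1)/2}\sum_{k\le J}\lambda_k)=o(\Delta)$ to $\tilde\rho_i$ in $L^8$. This proves the first two bounds.

For the third, put $z=\tilde\rho_i-1$ and expand $(1+z)^p=1+pz+\binom p2z^2+O_{p,\eta}(|z|^3)$. The linear term has mean zero, and the remainder has mean $o(\Delta^2)$. □

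### C.5 Proof of Lemma B.5

**Masses.** Take $p$ large in terms of $T,A$ and $\varepsilon$. By Lemma B.4 and $n\Delta^2=O(c\log d)$, we can choose $c$ so that

$$\|L_S^{\pm1}\|_{3p}\le d^{\varepsilon/2}\qquad\text{for }|S|\le T.\tag{C.2}$$

Markov's inequality and a union bound give the bounds on $L(x_C)$.

The difference $R(x_C)-L(x_C)$ is the sum of $\theta^{|S\setminus C|}\int L^{=S}d\nu^{S\setminus C}$ over $S\not\subseteq C$ with $|S|\le T$. Each $L^{=S}$ has mean zero in each column. For martingale differences, Burkholder's inequality gives $\|\sum_jD_j\|_p^2\le C_p\sum_j\|D_j\|_p^2$. Condition on the drawn indices being distinct. Group the terms by their last unpinned column, and apply this inequality at most $T$ times. We obtain

$$\|R(x_C)-L(x_C)\|_p^2=O\Big(d^{\varepsilon}\sum_{i=1}^T(s/m)^i\Big)=O(d^{\varepsilon-2\delta}).$$

Another union bound gives the claim on $R$. At stage $0$, the same argument with $M$ in place of $m$ gives $|R-L|\le M^{-1/4}$.

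**Lower bound at stage $0$.** Call an error *negligible* if it is at most $d^{O_t(1)}M^{-1/10}\|F\|^2$. Let $\mathcal B$ be the kernel form of $L(x_C,\cdot)$. By (B.2), up to a negligible error,

$$\langle F,F\rangle_\mu=\sum_Uu^{|U|}\mathcal B[\partial_UF'].\tag{C.3}$$

The form $\mathcal B$ is nonnegative under $\pi$. By (C.2) and Markov's inequality, its kernels satisfy the moment hypothesis of Lemma B.2, conditionally on the responses and $x_C$, w.h.p. for all pinnings. Taking $A'=2T+2$, we get $\mathcal B\succeq-M^{-1/10}$ for all pinnings.

Now $\mathcal B[F'_S]\ge d^{-\varepsilon}\theta^t\|F_S\|^2$. By (B.3), half of the right side of (C.3) absorbs all negligible errors when $A$ is large. For $F\in V_r$, the terms with $|U|=r$ in the other half give $Q_r\succeq d^{-2\varepsilon}$.

**Upper bound at stage $0$.** Condition $P$ on any set of columns. The rows remain independent. Each has a density proportional to a Gaussian product density times a factor in $[1/\Lambda,\Lambda]$. The Efron–Stein inequality and a comparison of densities, as in [17], give

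$$\operatorname{Var}F\le\Lambda^2\sum_a\mathbb E\operatorname{Var}_aF\tag{C.4}$$

for functions of one row. Here $\operatorname{Var}_a$ is the variance given all columns except $a$.

The same inequality holds for functions of all rows. Indeed, averaging over column $a$ is a tensor product of projections, one for each row. It preserves the Hoeffding components with respect to rows, and it is dominated by each of its factors. On each nonconstant component, apply the one-row inequality to a row on which that component depends.

For $F$ supported on sets containing $U$, define

$$E_UF=\sum_{S\supseteq U}\int F_S\frac{L(x_C,x_S)}{L(x_C,x_U)}\,d\nu^{S\setminus U},$$

and regard it as a coefficient indexed by $U$. Under either $\pi$ or $\nu$, direct expansion gives

$$\mathcal B[F-E_UF]=\mathcal B[F]-\mathcal B[E_UF].\tag{C.5}$$

Put $\mathcal D_U[F]=\sum_{U'\supseteq U}(-1)^{|U'\setminus U|}\mathcal B[E_U\partial_{U'}F]$. By inclusion–exclusion, this is a kernel form, with kernels
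$$\mathbb 1\{S\cap S'=U\}\,L(x_C,x_S)L(x_C,x_{S'})/L(x_C,x_U).$$

Under $\pi$, apply (C.4) to $\partial_UF$ given $x_C$ and $x_U$. The function $\partial_UF-\partial_{U\cup\{a\}}F$ does not depend on column $a$. Also, (C.5) gives $\mathcal B[E_U\partial_{U'}F]\le\mathcal B[\partial_{U'}F]$. Hence

$$\mathcal B[\partial_UF]\le\mathcal D_U[F]+(\Lambda^2+1)\sum_{U'\supsetneq U}\mathcal B[\partial_{U'}F].\tag{C.6}$$

Both sides are kernel forms whose moments are controlled by (C.2). Lemma B.2 transfers (C.6) to stage $0$ with a negligible error.

Given the degree-$r$ coefficients of $F'$, choose the others in decreasing order of degree so that $E_U\partial_UF'=0$ for all $|U|<r$. This increases the norm by a factor at most $d^{O_t(1)}$. By (C.5) and (C.6), for $|U|<r$ and up to negligible errors,
$$\mathcal B[\partial_UF']\le(\Lambda^2+2)\sum_{U'\supsetneq U}\mathcal B[\partial_{U'}F'].$$

Sum this over sets $U$ of each size, and descend from size $r$. Each $U'$ has at most $2^t$ subsets. So (C.3) is at most $O_\eta(1)\sum_{|S|=r}\mathcal B[F'_S]$, up to a negligible error. This gives $Q_r\preceq d^{2\varepsilon}$. □

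### C.6 Proof of Lemma B.6

We induct on $r$. Let $F$ be homogeneous of degree $r$. Let $H\in V_{r-1}$ be $\mu$-orthogonal to $V_{r-2}$, with $\|H\|_\mu=1$. For the bound on $N_r$, it suffices to show that $|\langle F,H\rangle_\mu|\lesssim\sqrt s\|F\|$.

Let $x$ range over the ordinary points of all unpinned blocks. Write $F^x$ for the coefficient of $\mathbb 1_x$ in $F$, and $H_x$ for the restriction of $H$ to the event that $x$ is selected. A subscript $x$ on an inner product means that $x$ is pinned. Then

$$r\langle F,H\rangle_\mu=\sum_x\bar\nu(x)\langle F^x,H_x\rangle_x,\qquad\sum_x\bar\nu(x)\|F^x\|^2=r\|F\|^2,\qquad\sum_x\bar\nu(x)\|H_x\|_x^2\le s .$$

The function $H_x$ is orthogonal to $V_{r-3}$. Let $G_x$ be its projection onto $V_{r-2}$, which is zero when $r=1$. The upper bounds on $Q_{r-1}(x)$ and $Q_{r-2}(x)$, with the inductive bound on $N_{r-1}(x)$, give

$$|\langle F^x,H_x\rangle_x|\lesssim\|F^x\|\big(\|H_x\|_x+\sqrt s\,\|G_x\|_x\big).$$

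Put $y=\sum_x\bar\nu(x)\|G_x\|_x^2=\langle\sum_x\mathbb 1_xG_x,H\rangle_\mu$. By the lower bound on $Q_{r-2}(x)$, the degree-$(r-1)$ part of $\sum_x\mathbb 1_xG_x$ has norm $\lesssim\sqrt y$. The upper bound on $Q_{r-1}$ then gives $y\lesssim\sqrt y$, so $y\lesssim1$. Cauchy–Schwarz proves the bound on $N_r$.

For the second claim, split $F=(f,g)$ at block $a$, with $g(\perp)=0$. Adding an element of $V_{r-1}$ changes the coefficients of degree at most $r-2$ independently for each value $x$ of block $a$. It changes those of degree $r-1$ by a common vector $h$. Therefore

$$Q_r[f,g]=\int Q_r(x)[f]\,d\bar\nu_a+\min_h\int Q_{r-1}(x)\big[g(x)+h+N_r(x)f\big]\,d\bar\nu_a .\tag{C.7}$$

The second term is a form of norm at most $\Gamma$ in the function $g(x)+(N_r(x)-N_r(\perp))f$. Let $\Pi_a$ project onto the coefficients involving block $a$. Then $\|\Pi_aQ_r\|\lesssim\sqrt s$. Since $\sum_a\Pi_a=r$, we conclude that $\|Q_r\|\lesssim s$. □

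### C.7 Proof of Lemma B.7

At stage $b$, let $W$ multiply the coefficient $F_S$ by $\omega-2\chi\tau|S\cap\{1,\dots,b\}|$. We maintain a matrix $\Theta$ with

$$\chi(Q_r-W)\succeq\Theta\succ0,\tag{C.8}$$

starting from $\Theta=\tau$. This invariant implies the conclusion. We stop the process if condition 1 fails at the current stage, which is known before the next block is sampled. Sampling a pinned block changes nothing.

**Eliminating one block.** Suppose block $a$ is sampled next, and write $W=W_f\oplus W_g$. For an ordinary point $x$, put $Q=Q_{r-1}(x)$ and

$$\varphi(x)=Q-Q(Q-W_g)^{-1}Q,\qquad\varphi(\perp)=Q_{r-1}(\perp).$$

The conditions on $\omega$ give $D_x:=\chi(Q-W_g)\succeq1/(2\Gamma)$. So $\|\varphi\|\lesssim1$. Moreover, $\varphi(x)[y]$ is the minimum over $g$ of $Q[g+y]-W_g[g]$ if $\chi=1$, and the maximum if $\chi=-1$. Define

$$\Psi[f,h]=\int\big(Q_r(x)[f]+\varphi(x)[N_r(x)f+h]\big)\,d\bar\nu_a-W_f[f].$$

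For ordinary $x$ we have $\varphi(x)\succeq-\eta/(2\Gamma)$, while $\perp$ has mass $\eta$. So the $h$-block of $\Psi$ is at least $\eta/(2\Gamma)$. The minimizer $h_*(f)$ is linear in $f$, with norm $\lesssim\sqrt s$. By (C.7) and (C.8),

$$\chi\min_h\Psi[f,h]=\min_g\chi(Q_r-W)[f,g]\ge\min_g\Theta[f,g]=:\Theta_f[f].$$

When $\chi=-1$, the equality uses the minimax identity for a quadratic that is strictly concave in $g$ and strictly convex in $h$.

Substitute $h=h_*(f)+(2\Gamma\tau/\eta)^{1/2}h'$. In the variables $(f,h')$,

$$\chi\Psi[f,0]\ge\Theta_f[f],\qquad\Psi[f,h']\ge\Psi[f,0]+\tau\|h'\|^2.\tag{C.9}$$

Write $N_r(x)f+h=\tilde N(x)(f,h')$. Then $\|\tilde N(x)\|^2\lesssim s$.

**The update.** Let $\varphi'$ be $\varphi$ with $W_g$ replaced by $W_g-\chi\tau$. Let $\hat\Psi$ be $\Psi$ with $\varphi'$ and the sampled measure $\hat\nu_a$, in the same variables $(f,h')$. Put

$$\Theta^+=(\Theta_f\oplus\tau)+\chi(\hat\Psi-\Psi).$$

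If $\Theta^+$ is not positive definite, declare failure. Otherwise let $\Theta'[f]=\min_{h'}\Theta^+[f,h']$. We claim that the new matrix $\hat Q_r$ satisfies

$$\chi\big(\hat Q_r-W_f\oplus(W_g-\chi\tau)\big)[f,g]\ge\Theta'[f].$$

If $\chi=1$, the left side is at least $\min_{h'}\hat\Psi[f,h']$, and (C.9) gives $\hat\Psi\succeq\Theta^+$. If $\chi=-1$, taking $h'=0$ in (C.7) shows that it is at least $-\hat\Psi[f,0]\ge\Theta^+[f,0]$. This proves the claim, so (C.8) holds at the next stage with $\Theta'\oplus\tau$.

**The probability of failure.** Put $\beta=\log^2d/\tau$ and $\Phi(\Theta)=\operatorname{tr}e^{\beta(\tau-\Theta)}$. Taking a Schur complement of a positive definite matrix does not increase $\Phi$. Indeed, the inverse of the complement is a principal submatrix of the inverse, so the eigenvalues interlace. Appending a block $\tau$ increases $\Phi$ by the dimension of that block, which is $d^{O(1)}$.

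Let $\mathcal V=\int\tilde N^\top\tilde N\,d\nu_a$ and $X(x)=(Q_r(x)\oplus0)+\tilde N^\top\varphi'\tilde N$. Then

$$\chi(\hat\Psi-\Psi)=\theta\int\tilde N^\top\chi(\varphi'-\varphi)\tilde N\,d\nu_a+\chi\theta\int X\,d(\hat\nu_a-\nu_a).$$

We have $\chi(\varphi'-\varphi)=Q\{D_x^{-1}-(D_x+\tau)^{-1}\}Q$ and $\|D_x\|\lesssim\tau$. So the first term is at least $d^{-O(\varepsilon)}\mathcal V/\tau$.

After multiplication by $\beta$, the second term is a sum of $m$ independent centered matrices. Each has norm $\lesssim s\log^2d/m$, which is below one. Their total variance is at most

$$\frac{2\beta^2}m\big(\Xi^2+d^{O(\varepsilon)}s\,\mathcal V\big)\preceq\frac1s+d^{-\delta}\,\frac{\beta\mathcal V}\tau .$$

Here we used $\tau\ge d^{-\delta/4}\Xi$ and $s/m\le2d^{-2\delta}$. For small $\varepsilon$, the last summand is dominated by $\beta$ times the first term of the decomposition. By (C.1),

$$\mathbb E[\Phi(\Theta^+)\mid\text{past}]\le e^{1/s}\big(\Phi(\Theta)+d^{O(1)}\big).$$

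Set the potential to zero after stopping or failure. Over at most $s$ steps, its mean stays $d^{O(1)}$. Failure forces $\Phi(\Theta^+)\ge e^{\beta\tau}=e^{\log^2d}$. Markov's inequality and a union bound over the steps finish the proof. □
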